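# Approximation algorithms for the matrix bid auction with free disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a matrix bid auction, each bidder ranks the items and prices every item according to the number of higher ranked items she wins. Goossens and Spieksma showed that, with a common ranking, winner determination is APX-hard, but polynomially solvable for a fixed number of bidders. We study bids that satisfy free disposal, meaning that extra items never lower a bid. Such bids can still express complementarities among arbitrarily many items. Under free disposal, we prove three guarantees. With a common ranking and any number of bidders, the polynomial-time approximation threshold is exactly $1-1/e$, unless $P=NP$. With any fixed number of bidders and arbitrary rankings, ratio $1/4$ is attainable in polynomial time. With any fixed number of distinct rankings and any number of bidders, ratio $1/16$ is attainable in quasi-polynomial time. Without free disposal, we show that it is NP-hard to beat the trivial ratio $1/n$ for every fixed number $n\ge2$ of bidders with arbitrary rankings.

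*Keywords:* Combinatorial auction; Matrix bids; Free disposal; Winner determination; Approximation algorithms

## 1. Introduction

The winner determination problem of a combinatorial auction asks for a distribution of the items that maximizes the sum of the bids. In general, even rough approximations are out of reach (Sandholm [1]). For $n$ bidders with arbitrary monotone valuations, guaranteeing more than a fraction $1/n$ of the optimum takes exponential communication, also when $n$ is fixed (Nisan [2]).

The best-known positive results limit complementarities. Given suitable oracles, ratio $1-1/e$ is attainable for submodular valuations (Vondrák [3]), and ratio $1/2$ for subadditive ones (Feige [4]). Results that admit complements deteriorate with the size of the complementary sets (Abraham et al. [5], Feige et al. [6]).

The matrix bid auction of Day [7] and Day and Raghavan [8] makes a different kind of restriction. There is a set $G$ of $m\ge2$ items and a set $B$ of $n$ bidders. Bidder $j$ ranks all items, with $r_{ij}$ denoting the rank of item $i$. She also states rational numbers $b_{ijk}$ for $1\le k\le r_{ij}$, which form a lower triangular matrix. Her bid on $S\subseteq G$ is

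$$b_j(S)=\sum_{i\in S}b_{i,j,k(i,j,S)},\tag{1}$$

where $i$ is the $k(i,j,S)$th highest ranked item of $S$. Items may remain unsold. We write OPT for the largest total bid of an allocation and $R$ for the number of distinct rankings. An algorithm has *ratio* $c$ if it always collects at least $c\cdot\mathrm{OPT}$. A bid satisfies *free disposal* if $b_j(S)\le b_j(S')$ whenever $S\subseteq S'$.

For instance, a shipper might bid as follows on three delivery slots.

| | 1st | 2nd | 3rd |
|---|---|---|---|
| Monday | 1 | | |
| Tuesday | 1 | 6 | |
| Wednesday | 2 | 1 | 0 |

Monday and Tuesday are complements, being worth 7 together. Monday and Wednesday are substitutes, being worth only 2 together. The bid satisfies free disposal, although winning Monday lowers the entry used for Wednesday.

### 1.1. Motivation

Goossens and Spieksma [9] investigated how the structure of matrix bids can be exploited computationally. For a common ranking, they ruled out a polynomial-time approximation scheme (PTAS) and gave a polynomial algorithm for fixed $n$. This leaves two questions. How well can the problem be approximated with many bidders? And what remains of the positive result once the rankings differ?

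Free disposal is the natural assumption under which to ask these questions. It is standard in auction theory, and Goossens et al. [10] showed that it can be verified for a matrix bid in polynomial time. It does not limit complementarities, since a bidder may insist on receiving all of her top thousand items. The results in [3–6] therefore give no constant ratio. We know of no published constant-ratio algorithm for these bids, even with a common ranking.

### 1.2. Our contribution

We show that, under free disposal, a bounded number of rankings permits an absolute constant ratio. The number of rankings enters only the running time. For a single ranking we determine the best constant. The table summarizes the results; its negative entries concern polynomial time and assume $P\ne NP$.

| Setting | Arbitrary bids | Free disposal: algorithm | Free disposal: hardness |
|---|---|---|---|
| One ranking | No constant ratio | $1-1/e-\varepsilon$, polynomial | No $1-1/e+\varepsilon$ |
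| Fixed $n\ge2$ | Exactly $1/n$ | $1/4$, polynomial | No PTAS if $n\ge3$ |
| Fixed $R$ | No constant ratio | $1/16$, quasi-polynomial | No $1-1/e+\varepsilon$ |

Section 2 contains the hardness results. Section 3 shows that a matrix bid with free disposal is a sum of monotone terms, each involving one item and one count. Section 4 treats a common ranking, and Section 5 treats different rankings. Section 5 also gives an exact polynomial algorithm for fixed $n$ when all matrices have non-increasing columns. All algorithms are deterministic.

Several tools come from earlier work. Section 4 is closest in method to the work of Faenza et al. [11] on incremental knapsack, which separates heavy from light objects and lets a dynamic program remember only the heaviest few. We also use shifting (Hochbaum and Maass [12]), the rounding of Dobzinski and Schapira [13] and Feige [4], an enumeration argument in the style of Chekuri and Khanna [14], and the greedy pricing of Dobzinski et al. [15].

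## 2. Computational complexity

Without further assumptions, the polynomial algorithm of [9] has no counterpart for different rankings. Serving only the best single bidder is a longest path problem and gives ratio $1/n$. This cannot be improved.

**Theorem 1.** *For every fixed $n\ge2$, it is NP-hard to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}\le1$ for $n$ matrix bids with arbitrary rankings and entries in $\{-1,0,1\}$.*

**Proof.** We reduce from three-dimensional matching (Karp [16]): given $t$ triples on $3q$ elements, are there $q$ disjoint triples? By duplicating triples, we may assume that each element lies in at least two of them.

For each pair of bidders $j<j'$, create one item per incidence of a triple and an element, and $2t$ padding items. Bidder $j$ gets a *long segment* that lists, triple after triple, the three incidences followed by two padding items. Its *quota* is $5t-3(t-q)$. Bidder $j'$ gets a *short segment* for each element, listing the incidences of that element. Its quota is its length minus one.

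Each bidder ranks her segments one after another, followed by all remaining items. Starting from column 1, assign to her successive segments as many consecutive columns as their quotas. A cell is *admissible* if its row and column belong to the same segment. In a long segment we also require that its row and column numbers, counted within the segment, are congruent modulo 3. Admissible cells in the bidder's last assigned column get entry 1. Other admissible cells get 0, and all remaining cells get $-1$.

A bid is at most 1. It is positive exactly when the bidder takes precisely her quota from each segment, takes nothing else, and omits from each long segment $t-q$ disjoint runs of three consecutive items. Each such run meets at most one triple.

Suppose that $j<j'$ both have a positive bid. Among the items of this pair, $j$ holds at least $q$ complete triples, while $j'$ holds all but one incidence of each element. These triples are therefore disjoint. Conversely, given $q$ disjoint triples, give their incidences and the padding to $j$ and the other incidences to $j'$, for every pair. Every bid then equals 1. □

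With admissible cells, one can express a bid on exactly one set under any prescribed ranking. A single-minded bid can also be expressed with free disposal, by ranking the desired set first and placing the price on the diagonal at its last item. Thus set packing is a special case both for one ranking without free disposal, and for free disposal with unbounded $R$. Since set packing includes independent set, neither case admits a constant ratio in polynomial time unless $P=NP$ (see Zuckerman [17]).

Some hardness remains when both restrictions are imposed.

**Theorem 2.** *Suppose that $P\ne NP$ and that all bids satisfy free disposal.*

*(a) With a common ranking, no polynomial-time algorithm has ratio $1-1/e+\varepsilon$, for any fixed $\varepsilon>0$.*

*(b) With three bidders and arbitrary rankings, there is no PTAS.*

**Proof.** (a) Maximum coverage asks for $q$ sets from a given family that cover as many of $N$ elements as possible. Feige [18] showed that attaining ratio $1-1/e+\varepsilon$ for it is NP-hard.

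Rank $qN$ filler items first, followed by the elements. Each set becomes a bidder, with entry 1 in the rows of its elements in all columns $k>N$, and 0 elsewhere. The rows are non-negative and non-decreasing, so free disposal holds. A positive bid takes at least $N+1$ of the $(q+1)N$ items, so at most $q$ bids are positive. Conversely, any $q$ bidders can receive $N$ fillers each. Hence OPT equals the maximum coverage.

(b) Maximum independent set has no PTAS in cubic graphs (Alimonti and Kann [19]). Take such a graph with vertices $1,\dots,\nu$ and edge set $E$. We may assume that no component is $K_4$, so a proper coloring $\chi$ with colors in $\mathbb Z_3$ can be found in polynomial time (Lovász [20]). The colors are the bidders.

There is a *prize* item for each vertex and each edge, $N=5\nu/2$ in total. For each vertex there is a block of $3M$ fillers, where $M=7N$. All bidders rank the fillers identically, block by block. Directly after the first $M$ fillers of block $v$, bidder $\chi(v)$ inserts the prizes of the three edges at $v$, and bidder $\chi(v)+1$ inserts the prize of $v$. Since $\chi$ is proper, nobody inserts a prize twice. Prizes that a bidder does not insert are ranked last.

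A prize inserted in block $v$ earns 1 if the bidder holds it and at least $vM$ items above it. In addition, for each $v\ge2$, a bidder earns 4 if she holds at least $(v-1)M$ items above block $v$. This is expressed by adding 4 to column $(v-1)M$ in the rows above that block. All these terms satisfy free disposal.

Given an independent set $I$, give each bidder $M$ fillers of each block. The first $M$ fillers of block $v$ go to $\chi(v)+1$ if $v\in I$, and to $\chi(v)$ otherwise. The prizes can then be distributed to reach the value $12(\nu-1)+|E|+|I|$.

Conversely, consider any allocation. Call block $v$ *regular* if every bidder holds at least $(v-1)M$ items above it. An irregular block forfeits at least 4 and earns at most four prizes. At a regular block, each bidder holds at least $(v-1)M-N$ earlier fillers, and hence at most $(v-1)M+2N$. To earn a prize there, she needs at least $M-3N>M/2$ of its first $M$ fillers. So at most one bidder earns prizes there.

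Let $I$ be the set of vertices whose block is regular and whose prize is earned, and let $E(I)$ be the set of edges inside $I$. The value is at most $12(\nu-1)+|E|+|I|-|E(I)|$. Deleting one end of each edge of $E(I)$ leaves an independent set of size at least $|I|-|E(I)|$. As the independence number is at least $\nu/4$, a PTAS for the auction would yield one for independent set. □

## 3. Mathematical formulations

Free disposal is a property of the whole sum (1), and its individual terms need not be monotone. We first rearrange the sum so that they are. Consider one bidder, identify the items with their ranks, and write $b_{p,k}$ for her entries. Let $[p]=\{1,\dots,p\}$.

**Theorem 3.** *A matrix bid $b$ satisfies free disposal if and only if*

$$b(S)=\sum_{p=1}^mF_p\big(|S\cap[p-1]|,\ \mathbf 1[p\in S]\big)\qquad\forall S\subseteq[m],\tag{2}$$

*for functions $F_p:\{0,\dots,p-1\}\times\{0,1\}\to\mathbb Q$ that are non-decreasing in both arguments and satisfy $F_p(0,0)=0$. Such functions can be computed in polynomial time.*

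**Proof.** Clearly (2) implies free disposal. For the converse, let

$$V_p(k,T)=\sum_{t\in T}b_{t,\,k+|T\cap[t]|}$$

be the contribution of $T\subseteq\{p+1,\dots,m\}$ when $k$ items of $[p]$ are held. For $0\le k<p$, put

$$\Delta_p(k)=\min_T\big(V_p(k+1,T)-V_p(k,T)\big).$$

Then $\Delta_m=0$. Distinguishing whether item $p$ is taken gives, for $0\le k\le p-2$,

$$\Delta_{p-1}(k)=\min\{\Delta_p(k),\ b_{p,k+2}-b_{p,k+1}+\Delta_p(k+1)\}.\tag{3}$$

This is a shortest path computation, as are the recognition algorithms of [10]. Define $\Psi_p(k)=\sum_{l=0}^{k-1}\Delta_p(l)$ and

$$F_p(k,x)=x\,b_{p,k+1}+\Psi_p(k+x)-\Psi_{p-1}(k).$$

The potentials telescope, so (2) holds, and $F_p(0,0)=0$. Moreover,

$$\begin{aligned}
F_p(k+1,0)-F_p(k,0)&=\Delta_p(k)-\Delta_{p-1}(k),\\
F_p(k+1,1)-F_p(k,1)&=b_{p,k+2}-b_{p,k+1}+\Delta_p(k+1)-\Delta_{p-1}(k),\\
F_p(k,1)-F_p(k,0)&=b_{p,k+1}+\Delta_p(k).
\end{aligned}$$

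The first two differences are non-negative by (3). The third is the marginal value of item $p$ to a set consisting of $k$ higher ranked items and a minimizing $T$. It is non-negative by free disposal. □

We extend $F_p(k,x)$ by 0 for $k<0$ and by $F_p(p-1,x)$ for $k\ge p$. We call such functions *monotone terms*, and write $F_{jp}$ for those of bidder $j$.

For bidders with a common ranking, we can now separate the items a bidder needs in particular from those that only raise her count. A *track* on $Q\subseteq[m]$ consists of pairs $(k(p),x(p))\in\mathbb Z_{\ge0}\times\{0,1\}$, $p\in Q$, such that

$$k(p')\ge\hat k(p):=k(p)+x(p)\qquad\text{whenever }p<p'.$$

Its value to bidder $j$ is $\sum_{p\in Q}F_{jp}(k(p),x(p))$. If $x(p)=1$, the track *claims* $p$, with *bonus* $F_{jp}(k(p),1)-F_{jp}(k(p),0)$. Cancelling a claim leaves a track and lowers its value by exactly the bonus.

Given a *capacity* $\zeta:[m]\to\{0,\dots,m\}$, a *plan* on $Q$ consists of a track on $Q$ for each bidder, subject to

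$$\sum_jk_j(p)\le\zeta(p),\qquad\sum_jx_j(p)\le1\qquad\forall p\in Q.\tag{4}$$

Its value is the total value of its tracks. A plan is *complete* if $Q=[m]$. By (2), every allocation gives a complete plan of equal value for $\zeta(p)=p-1$. Plans can also be converted back.

**Lemma 1.** *Consider a plan for bidders with free disposal and a common ranking. Suppose that $S$ contains all claimed items and that $|S\cap[p-1]|\ge\zeta(p)$ for all $p$. Then items of $S$ can be allocated in polynomial time so that the total bid is at least the value of the plan.*

**Proof.** Give each claimed item to its claimant. Let $c_j(p)$ count the claims of $j$ before $p$. The number $k_j(p)-c_j(p)$ is non-negative and non-decreasing on $Q$. By (4), its sum over $j$ is at most the number of unclaimed items in $S\cap[p-1]$. We can therefore scan $Q$ in increasing order and hand out such items until each bidder $j$ has $k_j(p)-c_j(p)$ of them. She then holds at least $k_j(p)$ items before $p$. The terms in (2) are monotone and non-negative, which proves the lemma. □

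## 4. An approximation algorithm for a common ranking

We allow a general capacity, since this is needed in Section 5.3.

**Theorem 4.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given a capacity and monotone terms for bidders with a common ranking, finds a plan worth at least $1-1/e-\varepsilon$ times the best complete plan.*

Together with Theorem 2(a), Theorem 3 and Lemma 1, this settles the case of one ranking.

**Corollary 1.** *For matrix bids with free disposal and a common ranking, ratio $1-1/e-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$, whereas attaining $1-1/e+\varepsilon$ is NP-hard.*

The difficulty is that a bidder who falls one item short may lose all her value. We remove a few bidders at random from an optimal plan. At most ranks, the freed capacity absorbs the rounding errors of all but a constant number of bidders, whom we handle exactly. Since these bidders change along the ranking, we divide the ranking into frames.

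Assume $0<\varepsilon<1/5$, and define the constants

$$h=\lceil\varepsilon^{-2}\rceil,\quad K=2h,\quad\Gamma=4(K+1),\quad s=\lceil1/\varepsilon\rceil,$$

$$H=4K\Gamma^s,\quad\delta=\frac{\varepsilon}{4(H+1)^2},\quad\Lambda=2K+\frac H{4\delta}.$$

### 4.1. Frames

A *frame* $\Phi$ consists of:

- an interval $[\sigma,\tau]$ of ranks and a scale $d\in\{0,\dots,m\}$;
- a set $C$ of at most $\Lambda$ *large* bidders, with numbers $\alpha_j,\omega_j\in\{0,\dots,m+1\}$ for $j\in C$;
- a non-decreasing function $P:[\sigma,\tau]\to\{0,d/4,2d/4,\dots,Hd/4\}$.

There are polynomially many frames. Bidders outside $C$ are *small*. We regard $C$ as one *agent* and each small bidder as a separate agent.

An *option* for $C$ consists of tracks on $[\sigma,\tau]$ for its members that claim no item twice and satisfy

$$k_j(\sigma)\ge\alpha_j,\quad\hat k_j(\tau)\le\omega_j\quad\forall j\in C,\qquad\sum_{j\in C}k_j(p)\le\zeta(p)-P(p)-d/2\quad\forall p.\tag{5}$$

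An option for a small bidder is a track on $[\sigma,\tau]$ with $\hat k_j(\tau)\le\delta d$. A *filling* of $\Phi$ is a choice of one option per agent such that no item is claimed twice and

$$X(p):=\sum_{j\notin C}\hat k_j(p)\le P(p)+d/4\qquad\forall p\in[\sigma,\tau].\tag{6}$$

Frame $\Phi$ *precedes* frame $\Phi'$ if $\tau<\sigma'$ and

$$P(\tau)+d/2+\sum_{j\in C}(\omega_j-\alpha'_j)^+\le d'/4,\tag{7}$$

where $\alpha'_j=0$ for $j\notin C'$. A *chain* is a sequence of frames in which each precedes the next.

**Lemma 2.** *Fillings of the frames of a chain can be combined, in polynomial time, into a plan worth at least their total value.*

**Proof.** In each frame we add an offset $w_j$ to all counts $k_j(p)$. The offsets are zero in the first frame. From one frame to the next, put

$$w'_j=w_j+\big(\hat k_j(\tau)-k'_j(\sigma')\big)^+,$$

where the counts are those of the fillings. This joins each bidder's tracks into one track, without lowering any term.

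We claim that $\sum_jw_j\le d/4$ in every frame. By (5) and (6), passing to the next frame raises this sum by at most $P(\tau)+d/4+\sum_{j\in C}(\omega_j-\alpha'_j)^+$. The claim thus follows by induction from (7). Adding it to (5) and (6) shows that the capacity is respected. □

### 4.2. Filling a frame

The *relaxation* of a frame chooses a probability distribution over the options of each agent. It maximizes the expected total value subject to

$$\sum_j\mathbb E\,x_j(p)\le1,\qquad\mathbb E\,X(p)\le P(p)\qquad\forall p\in[\sigma,\tau].\tag{8}$$

Let $\mathrm{LP}(\Phi)$ be its optimum. We discard frames whose relaxation is infeasible.

As in the pricing problem of [9], the options of an agent are paths in an acyclic graph. Layer $p$ records the pairs $(k_j(p),x_j(p))$ of the agent's members and has at most $(2m+4)^\Lambda$ nodes. The relaxation is therefore a linear program of polynomial size, with one unit flow per agent. Path decomposition gives optimal distributions of polynomial support.

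**Lemma 3.** *A filling of $\Phi$ worth at least $(1-1/e-\varepsilon)\mathrm{LP}(\Phi)$ can be found in polynomial time.*

**Proof.** Draw the agents' options independently. Let $U_g\ge0$ be the value of the option of agent $g$, and let $U=\sum_gU_g$. For each item, keep a claim of largest bonus and cancel the others. Let $Y\le U$ be the remaining value.

Fix an item and $\theta>0$. Let $q_g$ be the probability that agent $g$ claims this item with bonus at least $\theta$. By (8), $\sum_gq_g\le1$, so

$$1-\prod_g(1-q_g)\ge(1-1/e)\sum_gq_g.$$

We integrate over $\theta$, sum over the items, and add the unaffected terms $F_{jp}(k_j(p),0)$. This gives $\mathbb EY\ge(1-1/e)\mathbb EU$.

Next we deal with (6). Let $I$ contain the last rank of each maximal interval on which $P$ is constant, so that $|I|\le H+1$. If $d=0$, then $X=0$ and we put $Z=0$. Otherwise put

$$Z=\frac{16}{d^2}\sum_{p\in I}\big(X(p)-\mathbb EX(p)\big)^2.$$

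Since $X$ is non-decreasing, $Z\le1$ implies (6). Each $X(p)$ is a sum of independent variables in $[0,\delta d]$ and has mean at most $Hd/4$. Conditional on the option of any one agent, the expectation of $(X(p)-\mathbb EX(p))^2$ is therefore at most

$$(\delta d)^2+\delta d\cdot Hd/4\le\delta(H+1)d^2/4.$$

So the conditional expectation of $Z$ is at most $4\delta(H+1)^2=\varepsilon$. It follows that $\mathbb E[U_gZ]\le\varepsilon\,\mathbb EU_g$ for every $g$, and

$$\mathbb E[Y-UZ]\ge(1-1/e-\varepsilon)\mathrm{LP}(\Phi).\tag{9}$$

Every outcome yields a filling worth at least $Y-UZ$. If $Z\le1$, we already have a filling worth $Y$. If $Z>1$, then $Y-UZ\le0$, and we give all small bidders the zero track.

Finally, fix the options one agent at a time, never decreasing the conditional expectation of $Y-UZ$. This takes polynomial time, because it involves only expected maxima of independent variables with explicit distributions, and products that depend on at most three agents. The outcome attains the bound in (9). □

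### 4.3. Choosing the frames

**Lemma 4.** *There is a chain whose relaxations have total value at least $1-4\varepsilon$ times the best complete plan.*

**Proof.** Fix a best complete plan $(k^*,x^*)$. Remove each bidder independently with probability $\varepsilon$. Let $D(p)$ be the sum of $k^*_j(p)$ over the removed bidders; it is non-decreasing in $p$. Call $p$ *good* if there is a set $T_p$ of at most $K$ bidders with

$$\sum_{j\notin T_p}\hat k^*_j(p)\le K\,D(p).\tag{10}$$

We first show that $p$ is good with probability at least $1-2\varepsilon$, given that a particular bidder $j$ survives. Sort the other bidders by non-increasing $k^*(p)$ and cut the list into groups of $h$, padding with bidders of count zero. Let $\mu$ be the sum of the group minima. A group escapes all removals with probability $(1-\varepsilon)^h\le\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon$ the minima of such groups sum to at most $\mu/2$, and then $D(p)\ge\mu/2$. The counts in all groups but the first sum to at most $h\mu\le KD(p)$. So (10) holds when $T_p$ consists of the first group, bidder $j$, and the claimant of $p$, if any.

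If $D(p)\ge1$, call $\lfloor\log_\Gamma D(p)\rfloor$ the *level* of $p$. Choose a residue modulo $s$ uniformly at random, and skip all levels with this residue. For each pair $(j,p)$, the probability that $j$ survives, $p$ is good and $p$ is not skipped is at least $1-4\varepsilon$. Fix an outcome in which such pairs carry at least this fraction of the value.

The ranks with $D(p)=0$ form one *band*. Each maximal run of consecutive unskipped levels gives another band. For ranks $p<p'$ we have $D(p')\le\Gamma^sD(p)$ if they lie in the same band, and $D(p')\ge\Gamma D(p)$ if they lie in different bands.

Each band that contains a good rank gives a frame. Let $\sigma$ be its first rank, $\tau$ its last good rank, and $d=D(\sigma)$. Let $C$ consist of the survivors that belong to $T_\tau$, belong to the corresponding set of the previous frame, or have $\hat k^*_j(\tau)>\delta d$. Since $KD(\tau)\le Hd/4$, inequality (10) gives $|C|\le\Lambda$. Put $\alpha_j=k^*_j(\sigma)$ and $\omega_j=\hat k^*_j(\tau)$.

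Let the survivors follow their tracks, and give the removed bidders the zero track. Let $P(p)$ be the resulting $X(p)$, rounded up to a multiple of $d/4$. If $d=0$, then $X=0$ and we take $P=0$. By (10), $P\le Hd/4$.

These tracks satisfy (8), and those of the small bidders are options. It remains to check the last condition of (5). At most one small bidder claims $p$, and this can happen only if $\delta d\ge1$. Hence the counts $k_j(p)$ of the small bidders sum to at least

$$X(p)-\delta d\ge P(p)-d/2.$$

All survivors together use at most $\zeta(p)-d$, so (5) follows. Thus the relaxations are feasible, and together they collect the value of all the pairs $(j,p)$ selected above.

Finally, consider consecutive frames. Every survivor in $T_\tau$ is large in the next frame and has $\alpha'_j\ge\omega_j$. By (10), the left side of (7) is at most

$$KD(\tau)+3d/4\le(K+1)D(\tau)=\Gamma D(\tau)/4\le d'/4.$$

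So the frames form a chain. □

**Proof of Theorem 4.** Fill every frame by Lemma 3. Find a chain of maximum total filling value, which is a longest path problem in an acyclic graph, and apply Lemma 2. By Lemma 4, the ratio is at least $(1-4\varepsilon)(1-1/e-\varepsilon)\ge1-1/e-5\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

## 5. Algorithms for different rankings

In this section, a rank $p$ always refers to the ranking of the bidder under consideration.

### 5.1. A fixed number of bidders

The number of items that a bidder wins cannot safely be rounded. We round the number of items that she misses instead. Removing her main rival frees a proportion of those items, which pays for the rounding.

**Theorem 5.** *For $n\ge2$ matrix bids with free disposal and arbitrary rankings, ratio $1/4$ is attainable in time $m^{O(n^3\log n)}$ times a polynomial in the input size.*

**Proof.** Given an allocation, let $x_j(p)$ indicate whether $j$ receives her $p$th item. Let $u_j(p)$ be the number of her first $p-1$ items that she misses, with $u_j(0)=0$. By (2), the allocation is worth

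$$\sum_{j,p}F_{jp}\big(p-1-u_j(p),\,x_j(p)\big).\tag{11}$$

Put $\lambda_0=0$ and $\lambda_{\ell+1}=\lambda_\ell+1+\lfloor\lambda_\ell/n^2\rfloor$. Let $L=O(n^2\log m)$ be the first index with $\lambda_L\ge m$. For every integer $0\le u<m$, there is an $\ell<L$ with

$$u-\lfloor u/n^2\rfloor\le\lambda_\ell\le u.\tag{12}$$

For $0\le\ell<L$, define

$$\varphi_{jp\ell}(x)=F_{jp}(p-1-\lambda_\ell,x)-F_{jp}(p-1-\lambda_{\ell+1},x)\ge0.$$

The sum of these differences from index $\ell$ onwards is $F_{jp}(p-1-\lambda_\ell,x)$.

For a vector $a$ of *pointers* $a_{j\ell}\in\{0,\dots,m\}$, consider the following problem over all allocations:

$$\text{maximize }\sum_{j,\ell}\ \sum_{p\le a_{j\ell}}\varphi_{jp\ell}(x_j(p))\qquad\text{subject to }u_j(a_{j\ell})\le\lambda_\ell\quad\forall j,\ell.\tag{13}$$

The objective is affine in the assignment variables. The item constraints form one laminar family, and the bidders' prefix constraints form another. The constraint matrix is therefore totally unimodular, and (13) is solvable in polynomial time. For a feasible allocation, $p\le a_{j\ell}$ implies $u_j(p)\le\lambda_\ell$, so the objective is at most the true value (11).

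We first show that some pointer vector gives a high optimum. Take an optimal allocation that sells all items, which exists by free disposal. For each pair $(j,p)$, choose a *rival* $j'\ne j$ who holds at least $u_j(p)/n$ of the items counted by $u_j(p)$. Choose a uniformly random set $J$ of $\lceil n/2\rceil$ bidders. Call $(j,p)$ *lucky* if $j\in J$ and its rival is not in $J$. This has probability

$$\frac{\lceil n/2\rceil\lfloor n/2\rfloor}{n(n-1)}\ge\frac14+\frac1{4n}.$$

Fix $J$ so that the lucky pairs carry at least this fraction of (11).

The bidders in $J$ keep their items. They divide all other items by taking turns in a fixed cyclic order, each taking her highest ranked remaining item. If a prefix of the ranking of $j\in J$ contains $y$ released items, then she gains at least $\lfloor y/n\rfloor$ of them, because fewer than $tn$ items are gone before her $t$th turn.

Denote the new allocation by primes. Every lucky pair has $x'_j(p)\ge x_j(p)$ and $u'_j(p)\le u_j(p)-\lfloor u_j(p)/n^2\rfloor$. By (12), it has $u'_j(p)\le\lambda_\ell\le u_j(p)$ for some $\ell$. Take the pointers $a_{j\ell}=\max\{p:u'_j(p)\le\lambda_\ell\}$. Then each lucky pair contributes to (13) at least its original term in (11). Hence (13) has optimum at least $(1/4+1/(4n))\mathrm{OPT}$.

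It remains to reduce the number of pointer vectors. Let $\beta=\max_jb_j(G)\le\mathrm{OPT}$. We may assume $\beta>0$. Put

$$\eta=\frac{\beta}{4n^2L},\qquad W_{j\ell}(a)=\sum_{p\le a}\big(\varphi_{jp\ell}(0)+\varphi_{jp\ell}(1)\big).$$

A pointer is a *candidate* for $(j,\ell)$ if it is the smallest $a$ with $W_{j\ell}(a)\ge t\eta$, for some integer $t\ge0$. Rounding a pointer down to the nearest candidate relaxes its constraint and loses less than $\eta$ in the objective. The total loss is at most $nL\eta\le\mathrm{OPT}/(4n)$. Solving (13) for all vectors of candidates therefore gives ratio $1/4$.

For each bidder,

$$\sum_\ell W_{j\ell}(m)\le2\sum_pF_{jp}(p-1,1)=2b_j(G)\le2\beta.$$

The pair $(j,\ell)$ has at most $1+W_{j\ell}(m)/\eta$ candidates, which is at most $1+8n^2$ on average over $\ell$. By the inequality of arithmetic and geometric means, there are at most $(1+8n^2)^{nL}=m^{O(n^3\log n)}$ vectors of candidates. □

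### 5.2. Rankings that express preferences

By Theorem 2(b), the ratio in Theorem 5 cannot be raised to 1 unless $P=NP$. An exact algorithm does exist if higher ranked items are also more valuable, in the sense that every column of every matrix is non-increasing. Additive and single-minded bids can be written in this way, and the non-increasing bids tested in [9] have this property by definition. The argument follows the description of efficient allocations by picking sequences (Brams and King [21]). Xiao and Ling [22] use a related dynamic program for a manipulation problem.

**Theorem 6.** *For a fixed number of bidders with arbitrary rankings and non-increasing columns, the winner determination problem is solvable in polynomial time. Free disposal is not required.*

**Proof.** Exchanging an item for a higher ranked one never lowers such a bid, because the $k$th item of the set does not move down for any $k$. Take an optimal allocation that minimizes the sum of the ranks that the sold items have for their owners. We show that it arises from a sequence of *picks*, in each of which a bidder takes her highest ranked unpicked item.

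Suppose that all picks so far agree with the allocation. Let each bidder whose set is incomplete point to her highest ranked unpicked item. If someone points to an item of her own, she picks it. Otherwise, someone points to an unsold item, or there is a cycle of bidders each pointing to an item of the next. In both cases the bidders concerned can exchange an unpicked item for a higher ranked one, contradicting the choice of the allocation.

In any sequence of picks, a bidder receives her items in the order of her ranking. So item $i$ earns $b_{ijk}$ as the $k$th pick of $j$. The picked items are the union of the prefixes that end at the bidders' latest picks. It thus suffices to record each bidder's latest pick and her number of picks. This gives a longest path problem in an acyclic graph with at most $(m+1)^{2n}$ nodes. □

### 5.3. A fixed number of rankings

We now combine Theorems 4 and 5.

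**Theorem 7.** *For matrix bids with free disposal and $R$ distinct rankings, ratio $1/16$ is attainable in time $(nm)^{O((R\log m)^4)}$ times a polynomial in the input size.*

**Proof.** The bidders with the $r$th ranking form *class* $r$. Fix an optimal allocation, and let $O_r$ be the set of items sold to class $r$. Put $\gamma=10^{-5}$. A bidder of class $r$ is *prominent* if, for some $0\le\ell\le\lceil\log_2m\rceil$, she holds at least $\gamma2^\ell$ of the $\min\{2^\ell,|O_r|\}$ highest ranked items of $O_r$. There are at most $n_0=R(\lceil\log_2m\rceil+1)/\gamma$ prominent bidders. Let $\mathrm{OPT}_1$ be their total bid, and $\mathrm{OPT}_2$ that of the other, *ordinary*, bidders.

Apply Theorem 5 to every set of at most $n_0$ bidders; a single bidder simply receives $G$. This gives an allocation worth at least $\mathrm{OPT}_1/4$ within the stated time. We construct a second allocation worth at least $\mathrm{OPT}_2/12$. The better of the two is worth at least $\mathrm{OPT}/16$.

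*Step 1: reserving items.* Let $\zeta_r(p)$ be the largest number in $\{0\}\cup\{\lfloor1.01^\ell\rfloor:\ell\ge0\}$ such that $O_r$ contains at least $2\zeta_r(p)$ of the first $p-1$ items of ranking $r$. These functions are non-decreasing, so we can enumerate them in time $m^{O(R\log m)}$.

For the correct choice, compute disjoint sets $Y_1,\dots,Y_R$ such that $Y_r$ contains at least $2\zeta_r(p)$ of the first $p-1$ items of ranking $r$, for all $p$. The sets $O_r$ show that this system is feasible, and it is totally unimodular like (13).

Number the items of each $Y_r$ along ranking $r$. We *reserve* either all odd-numbered or all even-numbered items, and try both choices. In either case, class $r$ has at least $\zeta_r(p)$ reserved items before rank $p$. Items that are not reserved are *open*. Every item is open under at least one of the two choices.

*Step 2: valuable plans exist.* We show that, for one of the two choices, the classes have complete plans $\Pi^*_r$ with capacities $\zeta_r$ that claim disjoint sets of open items and have total value

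$$V^*\ge\tfrac29\,\mathrm{OPT}_2.\tag{14}$$

Select each ordinary bidder independently with probability $0.46$. Call rank $p$ *light* for class $r$ if its selected bidders hold at most $\zeta_r(p)$ of the first $p$ items in the optimal allocation.

Consider an ordinary bidder $j$ of class $r$ whose term at $p$ in (2) is positive. She holds at least one of the first $p$ items. Let $z$ be the number of these $p$ items that lie in $O_r$. Taking the smallest $\ell$ with $2^\ell\ge z$ shows that every ordinary bidder of the class holds fewer than $2\gamma z$ of them. In particular $z>1/(2\gamma)$, and so

$$\zeta_r(p)\ge(z-1)/2.02-1\ge0.49z.$$

The number of these items held by the other selected bidders of the class has mean at most $0.46z$ and variance at most $\gamma z^2/2$. By Chebyshev's inequality, it exceeds $0.48z$ with probability at most $1/80$. Bidder $j$ herself holds fewer than $0.01z$. Hence $j$ is selected and $p$ is light with probability at least $0.46\cdot79/80>4/9$. Fix a selection for which such terms sum to at least $\frac49\mathrm{OPT}_2$.

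At light ranks, give each selected bidder her pair $(k,x)$ from the optimal allocation. At other ranks, give her $x=0$ and let $k$ equal her $\hat k$ at the preceding light rank, or 0 if there is none. All other bidders get the zero track. Since $\zeta_r$ is non-decreasing, these are complete plans. Now cancel all claims on reserved items. One of the two choices of Step 1 retains at least half of the value, which proves (14).

*Step 3: computing plans.* Give open items the price $\pi_i=0$ and reserved items the price $\pi_i=\infty$. Process the classes in turn. For class $r$, replace each $F_{jp}(k,1)$ by

$$\max\{F_{jp}(k,0),\ F_{jp}(k,1)-\pi_i\},$$

where $i$ is the $p$th item of ranking $r$. The modified functions are again monotone terms. Apply Theorem 4 to them, with capacity $\zeta_r$ and ratio $3/5$.

In the resulting plan, cancel each claim whose original bonus is at most the price of its item. For each remaining claim, cancel any claim of an earlier class on that item, and raise the price to the new bonus. The price of an open item thus always equals the bonus of its current claim, or 0 if it has none. Consequently, processing class $r$ raises the total value of the plans by exactly the modified value of its plan.

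Let $V$ be the final total value. Prices only rise, so the modified value of $\Pi^*_r$ is at least its original value minus the final prices of the items it claims. The plans $\Pi^*_r$ claim disjoint sets of open items, whose final prices sum to at most $V$. Therefore

$$V\ge\tfrac35(V^*-V),\qquad\text{and so}\qquad V\ge\tfrac38V^*\ge\tfrac1{12}\mathrm{OPT}_2.$$

Finally, give each class its reserved items and the items it still claims. These sets are disjoint, and Lemma 1 turns the plans into an allocation worth at least $V$. □

## 6. Conclusion and further research

Free disposal changes the complexity of the matrix bid auction substantially. Without it, and assuming $P\ne NP$, a common ranking allows no constant ratio in polynomial time, and a fixed number $n$ of bidders with arbitrary rankings allows only $1/n$. With it, a common ranking has threshold $1-1/e$, and any fixed number of bidders allows ratio $1/4$ in polynomial time. Any fixed number of rankings then allows ratio $1/16$ in quasi-polynomial time. None of these guarantees restricts the size of the complementary sets.

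The exponents in our running times are large, and we make no claim about practical performance. We have also not shown that $1/4$ and $1/16$ are best possible. The main remaining question is whether Theorem 7 holds in polynomial time for every fixed $R$, perhaps even with ratio $1-1/e-\varepsilon$. Another is whether two bidders with free disposal admit a PTAS.

## References

[1] Sandholm T. Algorithm for optimal winner determination in combinatorial auctions. Artificial Intelligence 2002;135:1–54.

[2] Nisan N. The communication complexity of approximate set packing and covering. In: Proceedings of ICALP; 2002.

[3] Vondrák J. Optimal approximation for the submodular welfare problem in the value oracle model. In: Proceedings of STOC; 2008.

[4] Feige U. On maximizing welfare when utility functions are subadditive. SIAM Journal on Computing 2009;39:122–42.

[5] Abraham I, Babaioff M, Dughmi S, Roughgarden T. Combinatorial auctions with restricted complements. In: Proceedings of EC; 2012.

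[6] Feige U, Feldman M, Immorlica N, Izsak R, Lucier B, Syrgkanis V. A unifying hierarchy of valuations with complements and substitutes. In: Proceedings of AAAI; 2015.

[7] Day RW. Expressing preferences with price-vector agents in combinatorial auctions. PhD thesis, University of Maryland; 2004.

[8] Day RW, Raghavan S. Matrix bidding in combinatorial auctions. Operations Research 2009;57:916–33.

[9] Goossens DR, Spieksma FCR. Exact algorithms for the matrix bid auction. Computers & Operations Research 2009;36:1090–109.

[10] Goossens DR, Müller R, Spieksma FCR. Algorithms for recognizing economic properties in matrix bid combinatorial auctions. INFORMS Journal on Computing 2010;22:339–52.

[11] Faenza Y, Segev D, Zhang L. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248; 2020.

[12] Hochbaum DS, Maass W. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM 1985;32:130–6.

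[13] Dobzinski S, Schapira M. An improved approximation algorithm for combinatorial auctions with submodular bidders. In: Proceedings of SODA; 2006.

[14] Chekuri C, Khanna S. A polynomial time approximation scheme for the multiple knapsack problem. SIAM Journal on Computing 2005;35:713–28.

[15] Dobzinski S, Nisan N, Schapira M. Approximation algorithms for combinatorial auctions with complement-free bidders. Mathematics of Operations Research 2010;35:1–13.

[16] Karp RM. Reducibility among combinatorial problems. In: Complexity of computer computations. New York: Plenum; 1972. p. 85–103.

[17] Zuckerman D. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 2007;3:103–28.

[18] Feige U. A threshold of ln n for approximating set cover. Journal of the ACM 1998;45:634–52.

[19] Alimonti P, Kann V. Some APX-completeness results for cubic graphs. Theoretical Computer Science 2000;237:123–34.

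[20] Lovász L. Three short proofs in graph theory. Journal of Combinatorial Theory, Series B 1975;19:269–71.

[21] Brams SJ, King DL. Efficient fair division: help the worst off or avoid envy? Rationality and Society 2005;17:387–421.

[22] Xiao M, Ling J. Algorithms for manipulating sequential allocation. In: Proceedings of AAAI; 2020.
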